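# The Limits of Third-Order Newton Methods with Partial Tensor Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third-order Newton method converges cubically, but it reads the whole tensor of third derivatives at every iteration. We determine what survives when only part of the tensor is read. We consider strongly convex functions on $\mathbb R^n$ with a Lipschitz third derivative, and algorithms that obtain the value, gradient and Hessian at one point per iteration. If each iteration may read a fixed fraction $0<\rho<1$ of the entries and $n$ is large, the optimal order of convergence is the positive root of $t^p=2t^{p-1}+1$, where $p=\lceil 1/\rho\rceil$. Thus 99% of the entries give order $1+\sqrt2$, and so do 50%. With arbitrary linear measurements of the tensor, $n$ per iteration give order three, while $n-\omega(\sqrt{n\log n})$ give order at most $2+o(1)$. Both lower bounds hold for adaptive randomized algorithms with unlimited memory. We also find the worst-case radius of convergence of the unregularized method when a fixed set of entries is replaced by zeros. In fixed dimension $n\ge2$ and with condition number $\kappa$, it is $\Theta(1)$ for the full tensor, $\Theta(\kappa^{-1/4})$ for no tensor, and $\Theta(\kappa^{-1/2})$ for every pattern in between.

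## 1 Introduction

Newton's method pays for one Hessian per iteration and receives quadratic convergence in return. Its third-order analogue moves to the local minimum of the cubic Taylor expansion, which can be found by semidefinite programming [1]. Zhang [17] proved that this method converges cubically near the minimizer of a strongly convex function with a Lipschitz third derivative, and observed that its basins of attraction tend to be wider than Newton's. The method has since been globalized [3] and applied to federated learning [18]. It requires about $n^3/6$ third derivatives per iteration. The conclusion of [17] therefore proposes keeping only the diagonal or another structured part of the tensor, and asks whether the convergence guarantees and the wide basins would survive.

Several ways of saving on third derivatives have been developed. They include secant updates [15, 4], lazy updates [4, 6], and diagonal cubic models inside a subproblem solver [5]. These works analyze particular methods. Limits that apply to whole classes of methods go back to Brent, Winograd and Wolfe [2] and Woźniakowski [16], who bounded the order attainable from complete derivatives. Traub and Woźniakowski [14] developed a general theory of iterations that use linear information. Kornowski and Shamir [9] proved a doubly logarithmic lower bound for deterministic methods with a complete high-order oracle. We know of no earlier result giving the optimal order for methods with memory that choose which part of the tensor to read.

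This paper supplies that result. The difficulty is that an algorithm needs very little of the tensor $T$. If $e$ is its current error, the $n$ numbers $T[e,e]$ suffice for a cubically accurate step, and the gradient essentially reveals $e$ before any entries are chosen. The algorithm could try to steer its error onto a few coordinates, or into the span of its earlier steps, where differences of Hessians reveal the tensor. We construct a random objective on which every such attempt fails almost surely. For large $n$, the optimal order is a step function of the fraction $\rho$ of entries read per iteration:

| Fraction $\rho$ | $[\frac12,1)$ | $[\frac13,\frac12)$ | $[\frac14,\frac13)$ | $\rho\to0$ |
|---|---|---|---|---|
| Optimal order | $1+\sqrt2\approx2.414$ | $\approx2.206$ | $\approx2.107$ | $\to2$ |

For basins of attraction, we prove that the full method has a worst-case advantage over Newton's method that grows with the condition number. We also prove that setting even one fixed entry of the tensor to zero reverses this advantage.

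### Organization and Contributions

Section 2 defines the function class and the algorithms. Section 3 shows that refreshing the entries cyclically attains the orders in the table (Theorem 3.2). Section 4 contains our main results: the matching lower bound (Theorem 4.1), and a threshold at $n$ for general linear measurements (Theorem 4.2). Section 5 determines the radius of convergence for every truncation pattern, up to constants (Theorem 5.1). Section 6 lists open questions.

## 2 Preliminaries and Notation

All tensors are symmetric and of order three. We write $T[u,v,w]$ for the trilinear form, $T[u,v]$ and $T[u]$ for the vector and matrix obtained by partial contraction, and $T[u]^3=T[u,u,u]$. The operator and Frobenius norms are $\|T\|$ and $\|T\|_F$. An *entry* is indexed by a multiset $\{i,j,l\}$, so there are $N=\binom{n+2}{3}$ entries. For a subspace $V$, let $\mathrm{Sym}(V)$ be the space of tensors with $T[u]=0$ for all $u\perp V$. The closed ball with center $z$ and radius $r$ is $B(z,r)$.

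Let $\mathcal F$ be the class of $C^3$ functions $f:\mathbb R^n\to\mathbb R$ such that $\nabla^2f\succeq I$ and $\nabla^3f$ is 1-Lipschitz. The minimizer is denoted by $x^*$. These are the assumptions of [17], normalized: if $f$ is $m$-strongly convex with an $L$-Lipschitz third derivative, then
$$x\mapsto \frac{L}{m^2}\,f\big(\sqrt{m/L}\;x\big)\tag{1}$$
belongs to $\mathcal F$. For $f\in\mathcal F$, the third-order Taylor expansion $\Phi_{f,x}$ around $x$ satisfies
$$\|\nabla f(y)-\nabla\Phi_{f,x}(y)\|\le\tfrac16\|y-x\|^3,\qquad \|\nabla^2 f(y)-\nabla^2\Phi_{f,x}(y)\|\le\tfrac12\|y-x\|^2.\tag{2}$$
We write $\Phi^T_{f,x}$ for this expansion with $\nabla^3f(x)$ replaced by $T$. A strict local minimum of a cubic polynomial is its only local minimum [1].

An *algorithm* proceeds as follows. At iteration $k$ it receives $f(x^k)$, $\nabla f(x^k)$ and $\nabla^2f(x^k)$. It then takes at most $b$ *measurements*, each a linear functional of $\nabla^3f(x^k)$, and chooses $x^{k+1}$. Reading an entry is a special case of a measurement. Every choice, including $x^0$, is an arbitrary Borel function of a random seed and of all numbers received so far. The seed is independent of $f$. Every point at which $f$ is evaluated counts as an iterate.

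Order of convergence means R-order. A sequence has *order at least $t$* if $\|x^k-x^*\|\le C\exp(-ct^k)$ for some $C,c>0$. It has *order at most $t$* if, for every $s>t$, we have $\|x^k-x^*\|\ge\exp(-s^k)$ for all large $k$. For an integer $p\ge2$, let $\tau_p\in(2,3)$ be the unique positive root of
$$t^p=2t^{p-1}+1.$$

We use the following theorem of Erdős [8]. For every $d$ and $\alpha>0$ and all large $n$, any family of at least $\alpha n^3$ three-element subsets of $\{1,\dots,n\}$ contains a *box of side $d$*. That is, there are disjoint sets $A_1,A_2,A_3$ of size $d$ such that every triple with one element in each of them belongs to the family.

## 3 Convergence with Partial Third-Order Information

Consider the following method, which stores a tensor and refreshes part of it at each iteration. Cyclic refreshing is an old device for Jacobians [12], and the analysis of the resulting recurrence is standard [11].

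> **Algorithm 1: Third-Order Newton Method with Cyclic Refreshing**
>
> 1. **Input:** $f$, a point $x^0$, and a partition of the entries into sets $S_0,\dots,S_{p-1}$ of size at most $\lceil N/p\rceil$. Set $T=0$.
> 2. **For** $k=0,1,2,\dots$
> 3. $\quad$ Overwrite the entries of $T$ in $S_{k\bmod p}$ with those of $\nabla^3f(x^k)$.
> 4. $\quad$ Let $x^{k+1}$ be the local minimum of $\Phi^T_{f,x^k}$.

We first show that a step with an inexact tensor is well-defined near $x^*$.

**Lemma 3.1.** *Let $f\in\mathcal F$, $r=\|x-x^*\|$ and $\Delta=\|T-\nabla^3f(x)\|$. If $\lambda:=\frac98r^2+\frac94\Delta r<1$, then $\Phi^T_{f,x}$ has a strict local minimum $x^+$, and $\|x^+-x^*\|\le\lambda r/2$.*

*Proof.* Assume $r>0$, since otherwise $x^+=x$. Write $\Phi=\Phi^T_{f,x}$. Every point of $B(x^*,r/2)$ is within $3r/2$ of $x$. By (2), on this ball
$$\|\nabla\Phi-\nabla f\|\le\lambda r/2,\qquad\|\nabla^2\Phi-\nabla^2f\|\le\lambda.$$
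Hence $\nabla^2\Phi\succ0$ on the ball, and $(y-x^*)^T\nabla\Phi(y)\ge(1-\lambda)r^2/4>0$ on its boundary. The minimizer $x^+$ of $\Phi$ over the ball is therefore interior and is a strict local minimum. Finally, $\|x^+-x^*\|\le\|\nabla f(x^+)\|\le\lambda r/2$. ∎

**Theorem 3.2.** *Let $0<\rho<1$ and $p=\lceil1/\rho\rceil$. Algorithm 1 reads at most $\lceil\rho N\rceil$ entries per iteration. For every $f\in\mathcal F$ and every $x^0$ sufficiently close to $x^*$, it is well-defined and has order at least $\tau_p$.*

*Proof.* The first claim holds because $1/p\le\rho$. Let $r_k=\|x^k-x^*\|$, and let $\Delta_k$ be the error of the tensor used at iteration $k$. While the iterates stay in $B(x^*,1)$, $\Delta_k$ is bounded by a constant depending on $f$. For small $r_0$, Lemma 3.1 thus shows inductively that every step is defined and that $r_{k+1}\le r_k/2$.

For $k\ge p-1$, each stored entry was read at one of $x^{k-p+1},\dots,x^k$, so $\Delta_k=O(r_{k-p+1})$. Lemma 3.1 gives
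$$r_{k+1}\le Mr_k^2\,r_{k-p+1}$$
for a constant $M$. If $\sqrt M r_0\le\exp(-1)$, induction yields $\sqrt Mr_k\le\exp(-\tau_p^{\,k-p+1})$. ∎

General measurements can do better. Let $H=\nabla^2f(x)$ and $s=-H^{-1}\nabla f(x)$. Chebyshev's classical step
$$x^+=x+s-\tfrac12H^{-1}\nabla^3f(x)[s,s]$$
uses $n$ measurements. It satisfies $\nabla\Phi_{f,x}(x^+)=O(\|s\|^3)$, so it converges cubically by (2).

## 4 Lower Bounds for All Algorithms

We now show that Algorithm 1 has the optimal order, and that Chebyshev's method uses nearly the fewest measurements possible.

**Theorem 4.1.** *Let $0<\rho<1$, let $p=\lceil1/\rho\rceil$, and let $n$ be sufficiently large in terms of $\rho$. There is a probability distribution on $\mathcal F$ under which every algorithm that reads at most $\lceil\rho N\rceil$ entries per iteration almost surely has order at most $\tau_p$.*

**Theorem 4.2.** *There is an absolute constant $K$ with the following property. Let $n\ge2$ and $0\le b\le n-K\sqrt{n\log n}$. There is a probability distribution on $\mathcal F$ under which every algorithm that takes at most $b$ linear measurements per iteration almost surely has order at most*
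$$2+\frac{Kn\log n}{(n-b)^2}.$$

A good initialization does not help. Indeed, $x^0$ may be drawn from a positive density. By Fubini's theorem, the conclusions then hold for almost every $f$ and almost every starting point, however close to $x^*$.

Both proofs have three steps:

1. We draw $f$ as a quadratic plus Gaussian bumps at rapidly shrinking scales.
2. At each iteration we mark thin sets, called *traps*, of locations of $x^*$ that would favor the algorithm.
3. We show that if $x^*$ has avoided all traps so far, then bumps invisible to the algorithm make it very unlikely to fall in the next ones.

### 4.1 A Random Objective

Fix an integer $p\ge2$ and numbers $t\in(2,3]$ and $\theta\in(0,1]$ with $\theta t^p\ge2t^{p-1}+1$. In this section, $C$ and $c$ denote positive constants that depend only on $n,b,p,t$. For $k>p$, set
$$\delta_k=\exp(-kt^k),\qquad\epsilon_k=3^{-k}\delta_{k-p}\,\delta_{k-1}^2,$$
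and use the same formula for $\delta_1,\dots,\delta_p$. Then $\delta_{k+1}\le\delta_k^2$. Also $\theta kt^k-2(k-1)t^{k-1}-(k-p)t^{k-p}\ge2t^{k-1}\ge2^k$, which gives
$$\delta_k^\theta/\epsilon_k\le3^k\exp(-2^k).\tag{3}$$

**The distribution.** Define $Q$ by $(Q^{-1})_{ij}=\frac1{2n(i+j-1)}$. Then $Q\succeq2I$. Every square submatrix of $Q^{-1}$ is a multiple of a Cauchy matrix, and hence nonsingular. Fix a smooth function $\chi$ with $\chi(w)=1$ for $\|w\|\le1$ and $\chi(w)=0$ for $\|w\|\ge2$.

The *bumps of level $k$* are the functions
$$\psi(x)=3^{-k}r^4\chi(w)\,w^\nu,\qquad w=(x-y)/r.$$
Here $w^\nu$ is any monomial of degree at most three, and the radius $r$ is any of the $p$ numbers $2^{-i}\delta_{k-p}$ with $2\le i\le p+1$. The center $y$ is any point of norm at most 3 in the lattice $2^{-p-2}n^{-1/2}\delta_{k-p}\mathbb Z^n$.

Level $k$ has at most $C\exp(nk3^k)$ bumps. Each has $C^4$ norm at most $C3^{-k}$, and each point lies in at most $C$ of their supports. For a large integer $k_1>p$ and independent standard Gaussians $\xi_\psi$, let
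$$f(x)=\tfrac12x^TQx+\sum_{k\ge k_1}\ \sum_{\psi\text{ of level }k}\xi_\psi\psi(x).$$

The probability that some coefficient of level $k$ exceeds $2^k$ in absolute value is at most $C\exp(nk3^k-4^k/2)$. This is summable, so the series almost surely converges in $C^4$. Let $\Omega$ be the event that no level has such a coefficient. On $\Omega$, the derivatives of the series up to order four have norm at most $\eta:=C(2/3)^{k_1}$.

We take $k_1$ so large that $\Pr(\Omega)>0$, $\eta\le1$ and $\delta_{k_1-p}\le2^{-p-3}$. Section 4.2 imposes one more upper bound on $\eta$. On $\Omega$ we have $f\in\mathcal F$ and $\|x^*\|\le\|\nabla f(0)\|\le1$. The distribution in both theorems is that of $f$ conditioned on $\Omega$. In the proofs we work with the unconditioned Gaussian coefficients.

**Traps.** Fix an algorithm and its seed. Fix $k_0\ge k_1$, and number the iterations from $k_0$ instead of from zero. The *history at time $k$* consists of the numbers received at iterations before $k$. It determines the iterates up to and including $x^k$.

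Let $\mathcal J_k$ be the family of nonempty subsets of $\{j\ge k_0:k-p+2\le j\le k\}$. For $J\in\mathcal J_k$, put
$$z_J=x^{\max J},\qquad V_J=\{x^j-z_J:j\in J\}^\perp.$$
The codimension of $V_J$ is at most $p-2$. In each proof we will define at most $C$ closed sets, the *traps of time $k$*, with three properties:

- They are determined by the history at time $k$.
- Each is attached to some $J\in\mathcal J_k$ and lies in $B(z_J,\delta_{k-p+1})$.
- One of them contains $B(x^k,\delta_k)$.

For a trap $Z$ of time $k$, let $Z'$ be the set of points in $Z\cap B(0,1)$ that lie in no trap of an earlier time. We will prove that
$$\Pr(\Omega\text{ holds and }x^*\in Z')\le C3^k\exp(-2^k).\tag{4}$$

This suffices. Summing (4) shows that the probability that $\Omega$ holds and $x^*$ lies in some trap tends to zero as $k_0\to\infty$. If $x^*$ lies in no trap, then the error after $i$ iterations exceeds $\delta_{k_0+i}$ for every $i$, so the order is at most $t$. Neither $f$ nor the sequence of iterates depends on $k_0$. Hence the order is at most $t$ almost surely on $\Omega$.

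To prove (4), we condition on the history at time $k$ and on all coefficients outside level $k$. We fix a trap $Z$ attached to $J$, and may assume that $Z'\ne\emptyset$.

**Lemma 4.3.** *There are a center $y$ and a radius $r$ of level $k$, and a set $J'\in\mathcal J_{k-1}\cup\{\emptyset\}$, such that $Z'\subseteq B(y,r/2)$, $\|x^j-y\|\le r$ for $j\in J'$, and $\|x^j-y\|\ge2r$ for all other $j<k$.*

*Proof.* Since $Z'\neq\emptyset$, we have $\|z_J\|\le2$. Thus some center $y$ is within $2^{-p-3}\delta_{k-p}$ of $z_J$. Also $\delta_{k-p+1}\le2^{-p-3}\delta_{k-p}$. Hence $Z'\subseteq B(y,r/2)$ for each of the $p$ radii.

If $j\le k-p$, every $x\in Z'$ satisfies $\|x-x^j\|>\delta_j\ge4r$, so $\|x^j-y\|\ge2r$. At most $p-1$ earlier iterates remain. They miss one of the $p$ disjoint annuli $\{r<\|x-y\|<2r\}$, and we choose that radius. ∎

If $J'\ne\emptyset$, the lemma implies
$$Z'\subseteq B(z_{J'},\delta_{k-p}).\tag{5}$$

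**Invisible perturbations.** A *perturbation* $\phi$ is a vector of coefficients for the bumps of level $k$. We write $|\phi|$ for its Euclidean norm and $\phi(x)$ for the function it defines. It is *invisible* if, at every iteration before $k$, its value, gradient and Hessian vanish and the measurements taken there annihilate its third derivative. The next lemma is a standard fact about adaptive information under a Gaussian measure [13].

**Lemma 4.4.** *Let $\mathcal U$ be a subspace of invisible perturbations. Under our conditioning, $f=\tilde f+\phi$, where $\phi$ is a standard Gaussian on $\mathcal U$ independent of $\tilde f$. In particular, given $\tilde f$, the probability that $\phi$ lies in a set of diameter $\zeta$ is at most $\zeta^{\dim\mathcal U}$.*

*Proof.* Each number received is an affine function of the coefficients of level $k$, and this affine function is determined by the earlier numbers. Conditioning a standard Gaussian on the value of an affine function leaves a standard Gaussian on the corresponding slice. By induction, the coefficients form a standard Gaussian on a translate of the space of invisible perturbations. Now project orthogonally onto $\mathcal U$. The last claim holds because the Gaussian density is at most one. ∎

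Lemma 4.3 supplies invisible perturbations. Write $w=(x-y)/r$ as before.

If $J'=\emptyset$, then $\phi_u(x)=3^{-k}r^4\chi(w)\,u^Tw$ is invisible for every $u\in\mathbb R^n$, and
$$|\phi_u|=\|u\|,\qquad\nabla\phi_u=3^{-k}r^3u\ \text{ on }Z',\qquad3^{-k}r^3\ge c\epsilon_k.\tag{6}$$

If $J'\ne\emptyset$, let $E\in\mathrm{Sym}(V_{J'})$ be annihilated by all measurements taken at the iterations in $J'$. Then
$$\phi_E(x)=3^{-k}r\,\chi(w)\,E[x-z_{J'}]^3$$
is invisible, because $E[x^j-z_{J'}]=0$ for $j\in J'$. Write $x-z_{J'}=r(w-w')$ with $\|w'\|\le1$ and expand in monomials of $w$. This gives
$$|\phi_E|\le C\|E\|_F,\qquad\nabla\phi_E(x)=3^{1-k}r\,E[x-z_{J'},x-z_{J'}]\ \text{ on }Z'.\tag{7}$$

### 4.2 Reading Entries

*Proof of Theorem 4.1.* Take $t=\tau_p$, $\theta=1$ and $d=2p$. Any $p-1$ iterations leave at least
$$\binom n3-(p-1)\lceil\rho N\rceil=\big(1-(p-1)\rho-o(1)\big)\frac{n^3}{6}$$
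entries with three distinct indices unread. Since $(p-1)\rho<1$, Erdős's theorem shows that for large $n$ they leave a box of side $d$ unread.

For $A\subseteq\{1,\dots,n\}$ with $|A|=d$, let $V_{J,A}$ be the space of vectors in $V_J$ supported on $A$. Its dimension is at least $p+2$. Let $P_{J,A}$ be the orthogonal projector onto it. The traps of time $k$ are
$$\{x\in B(z_J,\delta_{k-p+1}):\|P_{J,A}(x-z_J)\|\le\delta_k\},\qquad J\in\mathcal J_k,\ |A|=d.$$
They have the three required properties, the last with $J=\{k\}$. Let $Z$ be the trap given by $(J,A)$, and write $P=P_{J,A}$.

We claim that there is a list of at most $C$ invisible perturbations, each of norm at most $C$, such that every $x\in Z'$ satisfies
$$\|PQ^{-1}\nabla\phi(x)\|\ge c_0\max\{\|\nabla\phi(x)\|,\epsilon_k\}\tag{8}$$
for some $\phi$ in the list. Here $c_0>0$ depends only on $n$ and $p$.

If $J'=\emptyset$, take the $\phi_u$ with $u$ a coordinate vector. The claim follows from (6) and $\|PQ^{-1}\|\ge1/\|Q\|$.

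Otherwise, let $A_1,A_2,A_3$ be a box unread at the iterations in $J'$. For $u_i\in V_{J',A_i}$, define $E$ by
$$E[h]^3=(u_1^Th)(u_2^Th)(u_3^Th).$$
This tensor lies in $\mathrm{Sym}(V_{J'})$ and is supported on the box, so $\phi_E$ is invisible. The list consists of the at most $d^3$ perturbations obtained as each $u_i$ ranges over an orthonormal basis of $V_{J',A_i}$.

Let $x\in Z'$, $e=x-z_{J'}$ and $\alpha_i=\|P_{J',A_i}e\|$. The point $x$ lies in no trap of time $k-1$, so (5) gives $\alpha_i>\delta_{k-1}$. Relabel so that $\alpha_1$ is the smallest, and put
$$\mu=3^{-k}r\alpha_2\alpha_3\ge c\epsilon_k.$$
By the product rule, every $\phi$ in the list has $\|\nabla\phi(x)\|\le3\mu$.

Now take $u_i=P_{J',A_i}e/\alpha_i$ for $i=2,3$. Choose a unit vector $u_1\in V_{J',A_1}$ such that
$$u_1^Te=0,\qquad(Q^{-1}u_1)_A\in V_J,$$
where the subscript sets the coordinates outside $A$ to zero. These are at most $p-1$ linear conditions, so $u_1$ exists. The resulting perturbation has gradient $\mu u_1$ at $x$. Moreover,
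$$\|PQ^{-1}u_1\|=\|(Q^{-1}u_1)_A\|\ge\sigma,$$
where $\sigma>0$ is the least singular value among the $d\times d$ submatrices of $Q^{-1}$. By trilinearity, this perturbation is a combination of those in the list, with coefficients in $[-1,1]$. One member of the list therefore has $\|PQ^{-1}\nabla\phi(x)\|\ge\sigma\mu/d^3$. This proves the claim.

Since $c_0$ does not depend on $k_1$, we may assume $\eta\le c_0/2$. Fix $\phi$ in the list, apply Lemma 4.4 to its span, and write $f=\tilde f+s\phi$. Given $\tilde f$, call $s$ *bad* if $\Omega$ holds and the minimizer of $\tilde f+s\phi$ lies in $Z'$ and satisfies (8).

Let $s$ and $s'$ be bad, with minimizers $x$ and $x'$. Evaluating the gradient of $\tilde f+s'\phi$ at $x$ gives
$$(s'-s)\nabla\phi(x)=\bar H(x-x'),$$
where $\bar H$ is the average Hessian of that function on the segment from $x'$ to $x$. We have $\|\bar H-Q\|\le\eta$ and $\bar H,Q\succeq I$, so $\|\bar H^{-1}-Q^{-1}\|\le\eta$. Both minimizers lie in $Z$, and therefore
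$$2\delta_k\ge\|P(x-x')\|\ge|s-s'|\big(\|PQ^{-1}\nabla\phi(x)\|-\eta\|\nabla\phi(x)\|\big)\ge\tfrac12c_0\epsilon_k|s-s'|.$$

The perturbations $s\phi$ with $s$ bad thus form a set of diameter at most $C\delta_k/\epsilon_k$. Apply Lemma 4.4, sum over the list, and use (3). This proves (4). ∎

### 4.3 General Linear Measurements

Arbitrary measurements need not leave a box untouched, so the traps must now depend on the measurements themselves. Let $D$ and $q$ be positive integers with $q\le D$ and $qD>pn$. Let $V$ have codimension at most $p$, and let $\mathcal E$ be a subspace of codimension at most $pn$ in $\mathrm{Sym}(V)$.

Call $e\in\mathbb R^n$ *$\delta$-favorable* for $(V,\mathcal E)$ if there is a subspace $W\subseteq V$ of dimension $2D$ such that
$$|E[e,e,w]|\le\delta^2\|E\|_F\|w\|\qquad\text{for all }E\in\mathcal E,\ w\in W.$$
Informally, the unknown part of the tensor has little effect on $2D$ components of $T[e,e]$. The next lemma shows that such errors are rare.

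**Lemma 4.5.** *The $\delta$-favorable vectors of norm at most one lie within distance $\sqrt{3q}\,\delta$ of a subspace of dimension at most $p+q$.*

*Proof.* Whether $e$ is favorable depends only on its projection onto $V$. Let $X$ be the compact set of favorable vectors in $V\cap B(0,1)$. It suffices to show that $X$ lies within $\sqrt{3q}\,\delta$ of a subspace of dimension less than $q$. We may assume that $X$ spans at least $q$ dimensions.

Choose $e_1,\dots,e_q\in X$ spanning a parallelepiped of maximum volume, with corresponding subspaces $W_1,\dots,W_q$. Let $v_1,\dots,v_q$ be the dual basis in their span. Then $1/\|v_i\|$ is the distance from $e_i$ to the span of the other $e_j$.

For vectors $u_i\in W_i\cap\{e_1,\dots,e_q\}^\perp$, define $E\in\mathrm{Sym}(V)$ by
$$E[h]^3=\sum_{i=1}^q(v_i^Th)^2(u_i^Th).$$
The tuples $(u_1,\dots,u_q)$ form a space of dimension at least $q(2D-q)\ge qD>pn$. Hence some nonzero tuple gives $E\in\mathcal E$. Differentiation shows that $3E[e_j,e_j]=u_j$ for every $j$. For the index $j$ maximizing $\|u_j\|$, we get
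$$\tfrac13\|u_j\|^2=E[e_j,e_j,u_j]\le\delta^2\|E\|_F\|u_j\|\le q\delta^2\max_i\|v_i\|^2\,\|u_j\|^2.$$
So some $e_i$ is within $\sqrt{3q}\,\delta$ of the span of the others. By maximality of the volume, every point of $X$ is within the same distance of that span. ∎

*Proof of Theorem 4.2.* Set
$$p=\lceil\log_2n\rceil+1,\quad D=\Big\lfloor\frac{n-b}4\Big\rfloor,\quad q=\Big\lfloor\frac{pn}D\Big\rfloor+1,\quad\theta=1-\frac{p+q}D,\quad t=\frac{2+1/n}\theta.$$
Let $\beta=n\log n/(n-b)^2\le K^{-2}$. Both $1/n$ and $(p+q)/D\le3pn/D^2$ are at most an absolute constant times $\beta$. For large $K$, we therefore have $p,q\le D$ and $2<t\le\min\{3,2+K\beta\}$. Since $t^{p-1}\ge n$, we also have $\theta t^p\ge2t^{p-1}+1$, as Section 4.1 requires.

For $J\in\mathcal J_k$, let $\mathcal E_{J,k}$ consist of the tensors in $\mathrm{Sym}(V_J)$ annihilated by all measurements taken at iterations $j\in J$ with $j<k$. Its codimension is at most $pn$. The traps of time $k$ are
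$$\{x\in B(z_J,\delta_{k-p+1}):x-z_J\text{ is }\delta_k\text{-favorable for }(V_J,\mathcal E_{J,k})\},\qquad J\in\mathcal J_k.$$
For $J=\{k\}$, every vector of norm at most $\delta_k$ is favorable. So the traps have the three required properties.

Fix a trap $Z$ and a point $x\in Z'$. We claim that there is a $D$-dimensional space $\mathcal U$ of invisible perturbations with
$$\|\nabla\phi(x)\|\ge c\epsilon_k|\phi|\qquad\text{for all }\phi\in\mathcal U.\tag{9}$$

If $J'=\emptyset$, this follows from (6). Otherwise, (5) shows that $e=x-z_{J'}$ is not $\delta_{k-1}$-favorable for $(V_{J'},\mathcal E_{J',k-1})$. The map $E\mapsto E[e,e]$ from $\mathcal E_{J',k-1}$ to $V_{J'}$ therefore has more than $\dim V_{J'}-2D$ singular values exceeding $\delta_{k-1}^2$. Thus $\|E[e,e]\|\ge\delta_{k-1}^2\|E\|_F$ on a subspace of dimension at least $n-p-2D$. Requiring that the measurements of iteration $k-1$ also vanish leaves dimension at least $n-b-p-2D\ge D$. Now (7) gives (9).

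By Lemma 4.5, $Z'$ lies within $C\delta_k$ of an affine subspace of dimension at most $p+q$. Since $Z'\subseteq B(0,1)$, a maximal $\delta_k$-separated subset of $Z'$ has at most $C\delta_k^{-(p+q)}$ points. If $\Omega$ holds and $x^*\in Z'$, one of these points satisfies $\|\nabla f(x)\|\le C\delta_k$. For each fixed point, (9) and Lemma 4.4 bound the probability of this inequality by $(C\delta_k/\epsilon_k)^D$. The total is at most
$$C\delta_k^{-(p+q)}(\delta_k/\epsilon_k)^D=C(\delta_k^\theta/\epsilon_k)^D.$$
Together with (3), this proves (4). ∎

## 5 Basins of Attraction of Truncated Models

For a set $S$ of entries, let $T_S$ be the tensor obtained from $T$ by setting all other entries to zero. The *$S$-truncated method* moves from $x$ to the local minimum of $\Phi^T_{f,x}$, where $T=(\nabla^3f(x))_S$. It is Newton's method when $S$ is empty, and the method of [17] when $S$ contains every entry.

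Let $\mathcal F_\kappa$ consist of the $f\in\mathcal F$ with $\|\nabla^2f(x^*)\|\le\kappa$. Let $R_S(\kappa)$ be the supremum of the radii $R$ such that, for every $f\in\mathcal F_\kappa$, the method is well-defined and converges to $x^*$ from every point of $B(x^*,R)$. Without the normalization (1), this radius is measured in units of $\sqrt{m/L}$, and $\kappa$ bounds $\|\nabla^2f(x^*)\|/m$.

**Theorem 5.1.** *Fix $n\ge2$. The following hold as $\kappa\to\infty$, with constants depending only on $n$.*

*(a) If $S$ contains every entry, then $\sqrt{8/9}\le R_S(\kappa)\le1$.*

*(b) If $S$ is empty, then $R_S(\kappa)=\Theta(\kappa^{-1/4})$.*

*(c) For every other $S$, $R_S(\kappa)=\Theta(\kappa^{-1/2})$.*

Part (a) is included for comparison. Local guarantees that do not involve an upper bound on the Hessian are also known for regularized tensor methods [7].

*Proof.* The lower bound in (a) is Lemma 3.1 with $\Delta=0$. For the upper bound, take $f(x)=\frac12\|x\|^2+\frac1{24}x_1^4$ and $x=(1,0,\dots,0)$. The first partial derivative of the model at $x+s$ is $\frac76+\frac32s_1+\frac12s_1^2$, which has no real zero.

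**Lower bounds in (b) and (c).** Write $\|h\|_x^2=h^T\nabla^2f(x)h$. We use an argument of Nesterov [10]. By convexity and (2), for all real $a$,
$$0\le\|h\|_{x+au}^2\le\|h\|_x^2+a\,\nabla^3f(x)[h,h,u]+\tfrac12a^2\|h\|^2\|u\|^2.$$
Taking the discriminant, and then setting $a=1$, we obtain
$$|\nabla^3f(x)[h,h,u]|\le\sqrt2\,\|h\|\,\|h\|_x\,\|u\|,\qquad\|h\|_{x+u}\le(1+\|u\|)\|h\|_x.\tag{10}$$
On $B(x^*,1)$, this gives $\|h\|_x\le2\sqrt\kappa\|h\|$ and $\|\nabla^3f(x)\|\le3\sqrt\kappa$. The truncation error is then at most $3n^{3/2}\sqrt\kappa$, and Lemma 3.1 gives the lower bound in (c).

For Newton's method, put $e_k=x^k-x^*$, $H=\nabla^2f(x^k)$ and $\zeta_k=\|e_k\|\,\|e_k\|_{x^k}$. Suppose $\zeta_k\le1$, so that $\|e_k\|\le1$. Since $He_{k+1}=He_k-\nabla f(x^k)$, inequalities (2) and (10) give
$$\|e_{k+1}\|\le\|e_{k+1}\|_{x^k}\le\|He_{k+1}\|\le\tfrac1{\sqrt2}\zeta_k+\tfrac16\|e_k\|^3\le\zeta_k.$$
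Thus $\|x^{k+1}-x^k\|\le2$, and (10) yields $\zeta_{k+1}\le3\zeta_k^2$. If $\|e_0\|\le\frac13\kappa^{-1/4}$, then $\zeta_0\le\frac29$ and the method converges.

**A family of examples.** Choose a smooth even function $\varphi$ with $\varphi''\ge\frac12$, such that $\varphi''=1$ on $[-1,1]$ and outside $[-5,5]$, and
$$\varphi'(y)+\tfrac1{100}y^3=y+3\qquad\text{for }y\in[2,4].\tag{11}$$
This is possible because (11) prescribes $\varphi''\ge0.52$ on $[2,4]$, and the required value of $\varphi'(2)$ can be reached by enlarging $\varphi''$ on $(1,2)$.

Let $v$ be a unit vector and $\Pi=I-vv^T$. Let $E$ be a tensor with $E[v,v]=0$ and $\|E\|\le\frac1{20}$. Define
$$F(x)=\varphi(v^Tx)+\frac\kappa2\|\Pi x\|^2+\frac{\sqrt\kappa}6E[x]^3+\frac1{400}\|x\|^4.$$
Since $E[v,v]=0$,
$$\sqrt\kappa\,|E[x,h,h]|\le\tfrac1{10}\sqrt\kappa\,\|x\|\,\|h\|\,\|\Pi h\|\le\tfrac\kappa2\|\Pi h\|^2+\tfrac1{200}\|x\|^2\|h\|^2.$$
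The Hessian of the quartic term is at least $\frac1{100}\|x\|^2I$. Hence
$$\nabla^2F\succeq\tfrac12(vv^T+\kappa\Pi).\tag{12}$$

The minimizer of $F$ is the origin, $\|\nabla^2F(0)\|=\kappa$, and $\nabla^4F$ is bounded by an absolute constant. The rescaling (1) therefore puts $F$ in $\mathcal F_{2\kappa}$ and changes distances by a fixed factor. It commutes with the truncated methods, so we can work with $F$ directly.

**Upper bound in (b).** We take $n=2$; in higher dimension, add the squares of the remaining variables. Write $x=(y,z)$, and take $v=(1,0)$ and $\frac16E[x]^3=\gamma yz^2$ for a small fixed $\gamma>0$. Start at $(0,z_0)$, where $\gamma\sqrt\kappa\,z_0^2=3$, so that $z_0=\Theta(\kappa^{-1/4})$. The first Newton iterate solves
$$\begin{pmatrix}1+O(\kappa^{-1/2})&O(\kappa^{1/4})\\O(\kappa^{1/4})&\kappa+O(1)\end{pmatrix}\begin{pmatrix}y_1\\z_1\end{pmatrix}=\begin{pmatrix}3\\z_0^3/50\end{pmatrix}.$$
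Hence $y_1\to3$ and $\sqrt\kappa\,z_1\to0$.

Newton's method is invariant under linear changes of variables. In the variables $(y,\tilde z)=(y,\sqrt\kappa\,z)$, the function $F$ converges in $C^2$ on compact sets to $\varphi(y)+\frac1{400}y^4+\frac12\tilde z^2$. By (11) and evenness, the Newton map of this limit sends the set
$$\{2\le|y|\le4,\ |\tilde z|\le1\}$$
to its interior points $(\pm3,0)$. For large $\kappa$, this set is therefore invariant under the Newton map of $F$. It contains the first iterate, so the method does not converge to the origin.

**Upper bound in (c).** Let $\mathbf 1$ be the all-ones vector and $v=\mathbf 1/\sqrt n$. We claim that some tensor has $E[v,v]=0$ and $E_S[v]^3\ne0$.

If not, there is a vector $w$ with $E_S[\mathbf 1]^3=3E[\mathbf 1,\mathbf 1,w]$ for all $E$. Comparing coefficients shows that $w_i+w_j+w_l$ equals one when $\{i,j,l\}\in S$, and zero otherwise. Then each $w_i\in\{0,\frac13\}$, and $2w_i+w_j\in\{0,1\}$ forces all the $w_i$ to be equal. So $S$ is empty or contains every entry, a contradiction.

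Scale this tensor so that $\|E\|\le\frac1{20}$ and $\gamma:=E_S[v]^3>0$. Start at $rv$, where $r=1/(\gamma\sqrt\kappa)$. The gradient $g$, Hessian $H$ and truncated tensor $T$ of $F$ at this point satisfy
$$g=(r+O(r^3))v,\qquad Hv=(1+O(r^2))v,\qquad T=\sqrt\kappa\,E_S+O(r).$$

Suppose that the model has a local minimum at $rv+s$, and put $a=v^Ts$. The first- and second-order conditions give
$$g+Hs+\tfrac12T[s,s]=0,\qquad s^THs+T[s]^3\ge0.$$
Together with (12), they imply
$$-g^Ts\ge\tfrac12s^THs\ge\tfrac14\big(a^2+\kappa\|\Pi s\|^2\big).$$
Hence $a=O(r)$ and $\|\Pi s\|=O(r^2)$. The component of the first-order condition along $v$ now reads
$$r+a+\frac{a^2}{2r}=O(r^2).$$
Its left side is at least $r/2$, a contradiction for large $\kappa$. The method is thus undefined at a point within $O(\kappa^{-1/2})$ of the minimizer. ∎

## 6 Conclusion

Under the assumptions of [17] and in high dimension, cubic convergence does not survive the omission of a fixed fraction of the entries at every iteration. Memory, adaptivity and randomization cannot improve on the order of cyclic refreshing. It matters here that the budget applies to each iteration separately. By Lemma 3.1, reading the whole tensor at every second iteration and reusing it once gives $r_{k+2}=O(r_k^7)$ for even $k$, and hence order at least $\sqrt7>1+\sqrt2$. In the worst case and for large $n$, lazy updates of the kind used in [4, 6] therefore beat every method that spreads the same number of entries evenly over the iterations.

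Several questions remain. Our hard functions are $C^4$, and we do not know the optimal orders for analytic functions in fixed dimension. The dimension required by Erdős's theorem is large, and Theorem 4.2 leaves open a window of width $O(\sqrt{n\log n})$ below $n$. Theorem 5.1 concerns the unregularized iteration with omitted entries set to zero, so safeguarded variants may have larger basins. Finally, we have not addressed the further question in [17] of whether structured cubic models are cheaper to minimize locally.
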